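# Minimax simultaneous confidence bands for comparing variance functions on arbitrary deterministic designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest possible width of a simultaneous confidence band (SCB) for the log ratio of two variance functions is determined, up to a constant factor, for all deterministic designs and all sample sizes. The model has a fixed number of regression samples, independent errors with bounded fourth moments, and variance functions in a known Hölder class. The mean functions have a rough component, of known Hölder exponent at most 1/2, which the samples may share to a known degree. The width is computed from a weighted graph on the samples whose weights count nearby observations, and it is governed by the odd cycles of this graph. An explicit band attains the width with finite sample coverage, and the same quantity is the minimax separation for testing proportional variances. For two equally spaced designs with a shared rough component, the width is evaluated in closed form. If that component is rough enough, then for almost all comparable sample sizes a third equally spaced sample narrows the band for the first two by a power of the sample size, while further samples do not change its order.

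**Keywords** Deterministic design · Minimax width · Moment matching · Odd cycle · Triple collocation · Variance ratio

## 1 Introduction

A simultaneous confidence band (SCB) allows hypotheses about a whole curve to be checked at once. The theory begins with Bickel and Rosenblatt (1973). For a variance function, SCBs were obtained by Cai and Yang (2015) under random design and by Cai et al. (2019) under deterministic design. Zhong and Yang (2020) constructed an asymptotically correct SCB for the ratio of two variance functions, and used it to test whether strata pressure has proportional variances at two of 28 sites in a coal mine. They assume equally spaced designs and smooth means, and fit each sample separately. This leaves open how narrow such a band can be, how the answer depends on the designs, and whether the other sites carry information about the two being compared.

In a single sample, the limit of accuracy is known for particular designs. Suppose that the mean is $\alpha$-Hölder and the variance is $\beta$-Hölder. On a grid of $n$ points, Wang et al. (2008) found the minimax error $n^{-2\alpha}+n^{-\beta/(2\beta+1)}$; see Cai et al. (2009) for multivariate grids and Kotekal and Kundu (2023) for testing. Under random design, Shen et al. (2020) showed that unusually close pairs improve the first term to $n^{-2/\{2+1/\beta+1/(2\alpha)\}}$. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat a constant variance under multivariate random design. For two samples with a common rough component, Gao and Han (2020) and Wilk and Holzmann (2026) study the difference of the means.

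Comparing the precision of instruments that measure the same quantities is a classical problem; see Pitman (1939), Morgan (1939) and Grubbs (1948). The difference of two readings reveals the sum of two variances, so three instruments reveal all three variances. This is the three-cornered hat of Gray and Allan (1974), closely related to the triple collocation of Stoffelen (1998). Vogel and Ménard (2023) discuss longer odd polygons. These identities concern readings taken at the same locations. We show that, once mismatch of locations is accounted for, they determine the minimax accuracy on every design.

Specifically, consider $k$ samples with pooled observations indexed by $i$. Observation $i$ belongs to sample $s_i\in\{1,\dots,k\}$, is taken at a deterministic point $x_i\in[0,1]^d$, and satisfies

$$
Y_i=m_{s_i}(x_i)+\sigma_{s_i}(x_i)\varepsilon_i. \tag{1}
$$

The design points are arbitrary and may repeat. Under Assumptions (A1)–(A3) below, Theorem 1 gives the minimax width of an SCB for $\ln(\sigma_1^2/\sigma_2^2)$ and for each linear combination of the variance functions. Its upper and lower bounds differ only by a constant that does not depend on the designs.

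As an illustration, take $d=1$, the equally spaced designs $\{i/n_s\}$ of Zhong and Yang (2020) with $n<n_s\le 2n$, and $\alpha<\beta/(4\beta+2)$. Theorems 2 and 3 give the following orders, each smaller than the one above it by a power of $n$.

| Rough components of the means | Sample sizes | Minimax width |
|---|---|---|
| Unrelated | All | $n^{-2\alpha}$ |
| Shared, $k=2$ | Almost all | $(n^{-3}\ln n)^{1/(2+1/\beta+1/\alpha)}$ |
| Shared, $k\ge3$ | Almost all | $(n^{-2}\ln n)^{1/\{2+1/\beta+1/(2\alpha)\}}$ |
| Shared, $k=2$ | $n_1=n_2$ | $(n^{-1}\ln n)^{\beta/(2\beta+1)}$ |

Section 2 states the general result, and Section 3 explains the error decomposition behind it. Section 4 constructs the band. Section 5 evaluates its width on specific designs, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Main result

Write $v_s=\sigma_s^2$, $\mathbf v=(v_1,\dots,v_k)^T$ and $\tau=\ln(v_1/v_2)$. Let $|\cdot|$ be the maximum norm on $\mathbb R^d$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\mathbb R^k$. For $\beta>0$ put $p_0=\lceil\beta\rceil-1$. The class $\mathcal H^\beta(L)$ consists of functions on $[0,1]^d$ whose partial derivatives of order at most $p_0$ are bounded by $L$, with those of order $p_0$ being $(\beta-p_0)$-Hölder with constant $L$.

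Fix $L\ge3$, $\beta>0$, $0<\alpha\le1/2$, and a pseudometric $\Delta$ on $\{1,\dots,k\}$ with values in $[0,1]$. These are treated as known.

**(A1)** *The errors are independent, with $\mathbb E\varepsilon_i=0$, $\mathbb E\varepsilon_i^2=1$ and $\mathbb E\varepsilon_i^4\le L$.*

**(A2)** *For each $s$, $v_s\in\mathcal H^\beta(L)$ and $v_s\ge1/L$.*

**(A3)** *For each $s$, $m_s=f_s+\mu_s$, where $\mu_s\in\mathcal H^\beta(L)$, $|f_s|\le L/2$, and*

$$
|f_s(x)-f_t(y)|\le L\max\{|x-y|^\alpha,\Delta_{st}\}\quad\text{for all }s,t,x,y.
$$

If $\Delta_{st}=1$ whenever $s\ne t$, the means are unrelated, as in Zhong and Yang (2020). If $\Delta\equiv0$, they share one rough component and differ by unknown smooth offsets. Smoother means are discussed after Theorem 1.

Let $1-\gamma$ be the confidence level, $0<\gamma<1/2$, and fix $\mathbf a\in\mathbb R^k\setminus\{0\}$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $k,d,\alpha,\beta,L,\gamma,\mathbf a$. For a target function $\Psi$, define the minimax width

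$$
W(\Psi)=\inf\ \sup\ \mathbb E\sup_x\{\hat\Psi^+(x)-\hat\Psi^-(x)\}.
$$

The outer supremum is over all distributions satisfying (A1)–(A3). The infimum is over bands $[\hat\Psi^-,\hat\Psi^+]$ that cover $\Psi$ on $[0,1]^d$ with probability at least $1-\gamma$ under each such distribution.

We now define the design quantity that determines $W$. The distance between two observations is

$$
\omega(i,i')=\max\{|x_i-x_{i'}|^\alpha,\Delta_{s_is_{i'}}\}.
$$

At *level* $j=0,1,\dots$, put $h=2^{-j}$ and $r=r_j=h^\beta$, and partition $[0,1]^d$ into dyadic cubes $Q$ of side $h$. A *link* in $Q$ is a triple $(i,i',i'')$ of observations located in $Q$ such that

$$
i'\ne i,\qquad i''\ne i,\qquad \omega(i,i')\,\omega(i,i'')\le r. \tag{2}
$$

If $i'=i''$, the link is a *pair*, of type $\{s_i,s_{i'}\}$. Otherwise it is a *hinge*, of type $\{s_i,s_i\}$. Types are viewed as edges and loops of a graph on the $k$ samples.

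For each type, fix a family of disjoint links in $Q$ of that type that cannot be enlarged, and denote its size by $\nu_Q(s,t)$. Any such choice is allowed. Set

$$
N_Q(\mathbf a)=\max\Big\{N\ge0:\ \mathbf a\in\operatorname{span}\{\mathbf e_s+\mathbf e_t:\nu_Q(s,t)\ge N\}\Big\}. \tag{3}
$$

A vector is orthogonal to the span in (3) exactly when its entries at the two ends of every edge sum to zero. The orthogonal complement is therefore spanned by the signed indicators of the bipartite components. In particular, $N_Q(\mathbf e_s)$ *is the largest $N$ for which the edges of weight at least $N$ connect $s$ to an odd cycle of such edges*, a loop being a cycle of length one.

Level $j$ is called *admissible* for $\mathbf a$ if

$$
\sum_Q\exp(-I_Q)\le\frac12,\qquad I_Q=r_j^2N_Q(\mathbf a). \tag{4}
$$

An empty cube violates (4), so only finitely many levels are admissible. Let $\rho(\mathbf a)$ be the smallest $r_j$ over admissible levels, with $\rho(\mathbf a)=1$ if there is none. For $k\ge2$ put

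$$
\rho_{12}=\max\{\rho(\mathbf e_1),\rho(\mathbf e_2)\}.
$$

Finally, fix a smooth $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$ and support in $[-1/4,1/4]^d$. Put $\phi_Q(x)=\phi\{(x-x_Q)/h\}$, where $x_Q$ is the center of $Q$.

**Proposition 1** *Under (A1)–(A3), if level $j$ is admissible for $\mathbf a$, the estimator $\hat\Psi_{\mathbf a}$ of Section 4 satisfies*

$$
\mathbb P\Big\{\sup_x|\hat\Psi_{\mathbf a}(x)-\mathbf a^T\mathbf v(x)|\le Cr_j\Big\}\ge1-\gamma/2.
$$

**Proposition 2** *Suppose that level $j$ is not admissible for $\mathbf a$. There are vectors $\mathbf z_Q\in\{0,\pm1\}^k$ with $\mathbf a^T\mathbf z_Q\ne0$ for which the following holds. For all $\mathbf v^0\in[1,2]^k$ and $0<\lambda\le c$, there are two priors on the parameters satisfying (A2) and (A3) such that:*

*(i) under the first, $\mathbf v\equiv\mathbf v^0$;*

*(ii) under the second, $\mathbf v=\mathbf v^0+\lambda^2r_j\phi_Q\mathbf z_Q$ for a random cube $Q$;*

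*(iii) with standard normal errors, the two marginal laws of the data are within total variation distance $C\lambda$.*

*If $d\le2$ and $\alpha=1/2$, all means can be taken to be zero under both priors.*

The two propositions combine to give the main result.

**Theorem 1** *Under (A1)–(A3), for all deterministic designs,*

$$
W(\mathbf a^T\mathbf v)\asymp\rho(\mathbf a).
$$

*If $k\ge2$, the following also hold.*

*(a) $W(\tau)\asymp\rho_{12}$. The estimator $\hat\tau$ of Section 4 gives the additive SCB $\hat\tau\pm C\rho_{12}$, or equivalently the multiplicative SCB*

$$
\mathbb P\Big\{e^{\hat\tau(x)-C\rho_{12}}\le\frac{\sigma_1^2(x)}{\sigma_2^2(x)}\le e^{\hat\tau(x)+C\rho_{12}}\ \text{ for all }x\Big\}\ge1-\gamma. \tag{5}
$$

*(b) The test that rejects proportionality of $v_1$ and $v_2$ when this SCB contains no constant has level $\gamma$. Its power is at least $1-\gamma$ if $\sup\tau-\inf\tau>4C\rho_{12}$. Conversely, for each $\eta>0$ there is $c_\eta>0$, free of the designs, such that every level $\gamma$ test has power at most $\gamma+\eta$ against some alternative with $\sup\tau-\inf\tau\ge c_\eta\rho_{12}$.*

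*(c) In the same sense, the minimax separation in $\sup|v_1-v_2|$ for testing $v_1\equiv v_2$ is $\rho(\mathbf e_1-\mathbf e_2)$.*

For $d\le2$, the restriction $\alpha\le1/2$ loses nothing. By the last sentence of Proposition 2, the lower bounds at $\alpha=1/2$ hold even when the means are known to vanish. The answer for $\alpha=1/2$ is thus also the answer for every smaller class of means containing zero.

## 3 Error decomposition

Suppose first that the offsets $\mu_s$ vanish. For a link, (A3) and (2) give

$$
\mathbb E(Y_i-Y_{i'})(Y_i-Y_{i''})=v_{s_i}(x_i)+\mathbf 1\{i'=i''\}\,v_{s_{i'}}(x_{i'})+O(r).
$$

A pair thus measures a sum of two variances, and a hinge measures a single variance. Alternating sums of pairs around an odd cycle also isolate a single variance.

Offsets are removed by combining several links. Order the legs of each link so that $\omega(i,i')\le\omega(i,i'')$, and define the integer $\kappa\ge0$ by

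$$
2^{\kappa-1}r<\max\{\omega(i,i'),r\}\le2^\kappa r.
$$

Since $\omega\le1$, it follows from (2) that

$$
\omega(i,i')\le2^\kappa r\le2,\qquad \omega(i,i'')\le2^{1-\kappa}. \tag{6}
$$

Two links are in the same *class* if they have the same $\kappa$ and the same labels $(s_i,s_{i'},s_{i''})$, and are both pairs or both hinges. There are at most $2k^3\{2+\log_2(1/r)\}$ classes.

Let $\Pi$ be the space of polynomials of degree at most $p_0$ in $d$ variables, and put $b=3\dim\Pi+1$. A *bundle* consists of $b$ disjoint links $(i_l,i_l',i_l'')$ of one class in one cube. By counting dimensions, there is a unit vector $(w_1,\dots,w_b)$ with

$$
\sum_lw_l\pi(x_{i_l})=\sum_lw_l\pi(x_{i_l'})=\sum_lw_l\pi(x_{i_l''})=0\quad\text{for all }\pi\in\Pi. \tag{7}
$$

Define

$$
T'=\sum_lw_l(Y_{i_l}-Y_{i_l'}),\qquad T''=\sum_lw_l(Y_{i_l}-Y_{i_l''}).
$$

Put $T=T'T''$ for a bundle of pairs, and $T=2T'T''$ for a bundle of hinges.

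**Proposition 3** *Under (A1)–(A3), a bundle of type $\{s,t\}$ satisfies*

$$
\Big|\mathbb ET-\sum_lw_l^2(v_s+v_t)(x_{i_l})\Big|\le Cr,\qquad \operatorname{var}T\le C.
$$

The lower bound shows that no other statistic does better in order. After the links of scarce types are removed, the observations of a bipartite component fall into isolated points and isolated pairs. Raising the variances on one side of the component and lowering them on the other leaves the sum over each pair almost unchanged. A random mean function can conceal such a change.

## 4 Implementation

The families of links can be chosen greedily, and (4) need only be checked while the number of cubes does not exceed the number of observations. Hence $\rho(\mathbf a)$ is computable in polynomial time before any response is observed.

Put $C_1=(4d\,2^{k^2})^{p_0}$, and let $R$ be the least member of $\{1,2,4,\dots\}$ with $R\ge4dp_0^2C_1$. Fix an admissible level. Then $I_Q\ge\ln2$, so $N_Q=N_Q(\mathbf a)\ge r^{-2}\ln2$ for every $Q$.

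There is a constant $r_*>0$ such that, for $r\le r_*$, one has $Rh\le1$, $r^{-2}\ge8b$, and at most $N_Q/(2b)$ classes. If $r>r_*$, set $\hat\Psi_{\mathbf a}=0$. Otherwise proceed as follows.

1. Let $E_Q$ be the set of types with $\nu_Q(s,t)\ge N_Q$. For each such type, arrange its family of links into bundles. Each class leaves fewer than $b$ links unused, so at least $N_Q/(2b)$ bundles result.

2. From these bundles form $K_Q=\lceil I_Q\rceil$ disjoint groups of $\lfloor r^{-2}/(4b)\rfloor$ bundles each. This is possible because $K_Q\le2I_Q$. For a group $G$, let $\bar T_G$ and $\Lambda_G(\pi)$ be the averages of $T$ and of $\sum_lw_l^2\pi(x_{i_l})$ over its bundles.

3. Partition $[0,1]^d$ into dyadic *blocks* of side $Rh$. In each block let $E$ be a most frequent value of $E_Q$, and retain the cubes with $E_Q=E$. At least $2^{-k^2}R^d$ cubes are retained.

4. For each block and each $\{s,t\}\in E$, choose by a fixed rule $\hat\pi_{st}\in\Pi$ such that, in every retained cube, more than half of the groups of that type satisfy
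$$
|\bar T_G-\Lambda_G(\hat\pi_{st})|\le Br. \tag{8}
$$
If there is no such polynomial, set $\hat\pi_{st}=0$. The constant $B$ is specified in the proof of Proposition 1.

5. Write $\mathbf a=\sum_{\{s,t\}\in E}\theta_{st}(\mathbf e_s+\mathbf e_t)$, with coefficients depending only on $\mathbf a$ and $E$. On the block, set $\hat\Psi_{\mathbf a}=\sum\theta_{st}\hat\pi_{st}$.

Step 4 is a version of the median of means device of Nemirovsky and Yudin (1983), which is why four moments suffice.

For the ratio, compute $\hat\Psi_{\mathbf e_1}$ and $\hat\Psi_{\mathbf e_2}$ at their finest admissible levels, using zero if there is none. Truncate them to $[1/L,L]$ to obtain $\hat v_1$ and $\hat v_2$, and set $\hat\tau=\ln(\hat v_1/\hat v_2)$.

## 5 Design studies

Throughout this section $d=1$ and (A1)–(A3) hold.

### 5.1 Equally spaced designs

Let sample $s$ be observed at $i/n_s$, $1\le i\le n_s$. For $n_1\le n_2$, put $g=\gcd(n_1,n_2)$ and

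$$
\psi(N)=\Big(\frac{\ln n_1}{N}\Big)^{\beta/(2\beta+1)},\qquad
S=\Big(\frac{\ln n_1}{n_1n_2^2}\Big)^{1/(2+1/\beta+1/\alpha)},
$$

$$
D=\max_{\substack{p,q\in\mathbb Z,\ q\ge1\\ qn_2\ne pn_1}}\min\big\{(qn_2^2)^{-\alpha},\ |qn_2-pn_1|^{-\beta}\big\}.
$$

**Theorem 2** *Let $k=2$ and $\Delta\equiv0$. For all sufficiently large $n_1$ and all $n_2\ge n_1$,*

$$
W(\tau)\asymp D+\min\big[\psi(g),\ \max\{\psi(n_1),S\}\big].
$$

The term $\psi(g)$ comes from exact coincidences of the grids, and $S$ from near coincidences. The term $D$ comes from long intervals with no near coincidence. Diophantine approximation also enters minimax rates, through a different mechanism, in the boxcar deconvolution problem of Johnstone and Raimondo (2004).

If $n_2/n_1$ is a fixed rational number, then $g\asymp n_1$ and $D\le g^{-\beta}$. The width is then of order $\psi(n_1)$, however small $\alpha$ is. If $n_2=n_1+1$, then $D=n_2^{-2\alpha}$ and the width is of order $n_1^{-2\alpha}+\psi(n_1)$.

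**Theorem 3** *Let $k\ge2$, $\alpha<\beta/(4\beta+2)$ and $n<n_1,\dots,n_k\le2n$, with $n$ sufficiently large.*

*(a) If $\Delta_{st}=1$ for all $s\ne t$, then $W(\tau)\asymp n^{-2\alpha}$.*

*(b) If $\Delta\equiv0$, then, for all but a fraction $O(n^{-c})$ of the tuples $(n_1,\dots,n_k)$,*

$$
W(\tau)\asymp
\begin{cases}
(n^{-3}\ln n)^{1/(2+1/\beta+1/\alpha)},&k=2,\\[2pt]
(n^{-2}\ln n)^{1/\{2+1/\beta+1/(2\alpha)\}},&k\ge3.
\end{cases}
$$

Part (a) is the rate of Wang et al. (2008), included for comparison. Part (b) shows that three typical grids achieve the exponent found by Shen et al. (2020) for random design, whereas two typical grids do not.

### 5.2 Cyclic designs

Let $k\ge2$, $\Delta\equiv0$ and $0<\delta\le1/(2n)$. For $i=1,\dots,n$, observe sample $i$ at $(i-1)/n$ and sample $i+1$ at $(i-1)/n+\delta$, with sample labels read modulo $k$.

**Corollary 1** *For this design and sufficiently large $n$, the minimax width for the log ratio of any two distinct variance functions has order*

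$$
\Big(\frac{\ln n}{n}\Big)^{\beta/(2\beta+1)}+
\begin{cases}
\delta^{2\alpha},&k\text{ odd},\\
(\delta/n)^\alpha,&k\text{ even}.
\end{cases}
$$

*For even $k\ge4$, $W(v_1-v_3)$ has the order displayed for odd $k$.*

The pooled locations are the same for every $k$, so the change of rate is due to the labels alone. The last statement shows that testing equality of two variance functions can be easier, by a power of $n$, than testing their proportionality.

## 6 Conclusions

Under (A1)–(A3), the accuracy of variance comparison on any deterministic design is determined by counts of pairs and hinges, together with the odd cycles that they form among the samples. The criterion gives the optimal order both for SCBs and for tests of proportionality. It also shows when data from a third site can improve the comparison of two others.

The band (5) has guaranteed coverage at every sample size, but it is conservative and its constants have not been optimized. It requires $\alpha,\beta,L$ and $\Delta$ as inputs. Adaptation to these quantities is not treated, nor are means smoother than $\alpha=1/2$ in dimension $d\ge3$.

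## Appendix

Two standard inequalities are used for $\pi\in\Pi$ on a cube $V$ of side $H$. Markov's inequality bounds each first partial derivative by $2p_0^2H^{-1}\sup_V|\pi|$. The Remez inequality of Brudnyi and Ganzburg (1973) states that, for measurable $F\subset V$ of positive volume,

$$
\sup_V|\pi|\le\{4d\operatorname{vol}(V)/\operatorname{vol}(F)\}^{p_0}\sup_F|\pi|.
$$

**Lemma 1** *Let $\pi\in\Pi$. If at least $2^{-k^2}R^d$ cubes of a block each contain a point where $|\pi|\le\eta$, then $|\pi|\le2C_1\eta$ on the block.*

**Proof** Let $M$ be the supremum of $|\pi|$ on the block. By Markov's inequality, $|\pi|\le\eta+2dp_0^2M/R$ on the union of those cubes. The Remez inequality and the choice of $R$ give $M\le C_1\eta+M/2$. ∎

The next lemma is the moment matching device of Wang et al. (2008). For each integer $J$, Gauss–Hermite quadrature provides a finitely supported law $\mathcal L_J$ with the same first $J$ moments as $N(0,1)$.

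**Lemma 2** *In dimension one or two, let $Z$, $\xi$, $\tilde\xi$ be independent vectors with independent coordinates. Suppose that those of $Z$ are centered normal with variances in $[1/2,3]$, those of $\xi$ have law $\mathcal L_J$, and those of $\tilde\xi$ are standard normal. For every square matrix $A$, the laws of $Z+A\xi$ and $Z+A\tilde\xi$ are within total variation distance $C_J\|A\|^{J+1}$.*

**Proof** Let $\varphi$ be the density of $Z$. Its derivatives of order $J+1$ have bounded $L^1$ norms. Hence $\varphi(\cdot-y)$ differs from its Taylor polynomial of degree $J$ in $y$ by at most $C_J|y|^{J+1}$ in $L^1$. That polynomial has the same expectation for $y=A\xi$ as for $y=A\tilde\xi$. ∎

For real $y$, let $\|y\|$ denote the distance to the nearest integer.

**Lemma 3** *Let $n,n'$ be positive integers with greatest common divisor $g$, and let $0<u\le1/2$ and $h\ge2/n$. Suppose that $u=1/2$, or that there are no integers $p,q$ with*

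$$
1\le q\le4/u,\qquad 0<|qn'-pn|\le2/h. \tag{9}
$$

*Then every half-open interval of length $h$ contains between $h(nu+g)/8$ and $6h(nu+g)$ multiples $x$ of $1/n$ with $\|n'x\|\le u$.*

**Proof** The case $u=1/2$ is immediate. Otherwise put $\theta=n'/n$ and $H=\lfloor nh\rfloor\ge nh/2$. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le H$ and $|q\theta-p|<1/H$. We claim that, among any $q$ consecutive integers $i$, the number with $\|i\theta\|\le u$ lies between $q(u+g/n)/2$ and $3q(u+g/n)$.

If $q\theta=p$, then $q=n/g$. The number is $\min(q,2\lfloor uq\rfloor+1)$, and the claim follows.

If $q\theta\ne p$, then $g\le|qn'-pn|<n/H\le2/h$. Since (9) fails, $uq>4$, and so $g/n<1/H\le1/q<u$. Modulo one, the $q$ numbers $i\theta$ can be matched to $q$ equally spaced points of the circle, each within distance $1/q$. The count therefore lies between $2uq-3\ge uq$ and $2uq+3\le3uq$, which proves the claim.

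The interval contains $H$ or $H+1$ consecutive multiples of $1/n$. These include at least $H/(2q)$ disjoint runs of length $q$, and are covered by at most $2H/q$ such runs. ∎

**Proof of Proposition 3** On $Q$, each $\mu_s$ is within $Cr$ of a member of $\Pi$. By (A3), (6) and (7),

$$
|\mathbb ET'\,\mathbb ET''|\le C(2^\kappa r+r)(2^{1-\kappa}+r)\le Cr.
$$

The links are disjoint. Hence $\operatorname{cov}(T',T'')$ equals $\sum_lw_l^2v_s(x_{i_l})$ for hinges. For pairs with $s_{i_l}=s$, it equals $\sum_lw_l^2\{v_s(x_{i_l})+v_t(x_{i_l'})\}$.

In a pair, $|x_i-x_{i'}|\le\min(h,r^{1/(2\alpha)})\le\min(h,r)$, because $\alpha\le1/2$. Thus $|v_t(x_i)-v_t(x_{i'})|\le Cr$, and the first assertion follows. Both $T'$ and $T''$ have bounded fourth moments, which gives the second. ∎

**Proof of Proposition 1** If $r>r_*$, the claim follows from boundedness of $\mathbf v$. Otherwise fix a block and a type $\{s,t\}\in E$. Let $\pi_{st}$ be the Taylor polynomial of degree $p_0$ of $v_s+v_t$ at the center of the block. Its error on the block is at most $Cr$.

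A group contains at least $r^{-2}/(8b)$ independent bundles, so Proposition 3 gives

$$
\mathbb E\{\bar T_G-\Lambda_G(\pi_{st})\}^2\le C_2r^2
$$

for a constant $C_2$. Take $B=2ek^2C_2^{1/2}/\gamma$. Groups of one type in one cube are independent. The probability that $\pi_{st}$ violates (8) in at least half of them is therefore at most

$$
2^{K_Q}(C_2/B^2)^{K_Q/2}=\{\gamma/(ek^2)\}^{K_Q}\le\gamma k^{-2}e^{-I_Q}.
$$

Sum over types and cubes and apply (4). With probability at least $1-\gamma/2$, every $\pi_{st}$ in every block meets the requirement of Step 4.

On this event, each retained cube has a group for which both $\pi_{st}$ and $\hat\pi_{st}$ satisfy (8), since two majorities intersect. For that group, $|\Lambda_G(\hat\pi_{st}-\pi_{st})|\le2Br$. Now $\Lambda_G$ is a convex combination of evaluations in $Q$, so $|\hat\pi_{st}-\pi_{st}|\le2Br$ somewhere in $Q$. Lemma 1 yields $|\hat\pi_{st}-\pi_{st}|\le4C_1Br$ on the whole block. The coefficients $\theta_{st}$ are bounded, as there are finitely many sets $E$, and the result follows. ∎

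**Proof of Proposition 2** The proof has four steps.

*Step 1: removing the scarce links.* Fix $Q$, and let $E_Q^+$ be the set of types with $\nu_Q(s,t)>N_Q$. By (3), $\mathbf a$ is not in the corresponding span. The description of the orthogonal complement after (3) provides $\mathbf z=\mathbf z_Q\in\{0,\pm1\}^k$ with

$$
\mathbf a^T\mathbf z\ne0,\qquad z_s+z_t=0\ \text{ for all }\{s,t\}\in E_Q^+. \tag{10}
$$

Let $\mathcal C_Q$ consist of all observations in the chosen families of types outside $E_Q^+$. Then $|\mathcal C_Q|\le3k^2N_Q$. Since those families cannot be enlarged, every link in $Q$ that avoids $\mathcal C_Q$ has its type in $E_Q^+$.

Call an observation in $Q$ *free* if it is not in $\mathcal C_Q$, and *active* if $z_{s_i}\ne0$. Let $i$ be free and active. By (10), the loop at $s_i$ is not in $E_Q^+$. Hence

$$
\omega(i,i')\,\omega(i,i'')>r\quad\text{for all distinct free }i',i''\ne i. \tag{11}
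$$

In particular, at most one other free observation $i'$ lies within $r^{1/2}$ of $i$. If there is one, then $i$ and $i'$ form a pair. By (10), $z_{s_{i'}}=-z_{s_i}$, so $i'$ is active too.

The free active observations therefore split into *clusters* $U$ of size one or two. Put $\delta_U=r^{1/2}$ for a singleton and $\delta_U=\omega(i,i')$ for $U=\{i,i'\}$. Put $\ell_U=r/\delta_U$, with $r/0=\infty$. Then $\delta_U\le r^{1/2}\le\ell_U$. By the definition of a singleton and by (11), every free observation outside $U$ is at distance greater than $\ell_U$ from $U$.

*Step 2: isolating the clusters.* Consider the clusters that meet the support of $\phi_Q$. Call such a cluster *good* if $\ell_U\le h^\alpha/4$ and every member of $\mathcal C_Q$ is at distance greater than $\ell_U/2$ from $U$.

Clusters with $\ell_U>h^\alpha/4$ are at mutual distance greater than $h^\alpha/4$. Representatives of them from one sample are thus more than $4^{-1/\alpha}h$ apart in $Q$, so there are at most $C$ such clusters. Moreover, no observation can lie both within $\ell_U/2$ of $U$ and within $\ell_{U'}/2$ of another cluster $U'$, since their distance exceeds $\max(\ell_U,\ell_{U'})$. Hence at most $|\mathcal C_Q|+C$ of the clusters considered are not good.

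Let $\mathcal D_Q$ be the set of active observations in the support of $\phi_Q$ that belong to no good cluster. We have shown that $|\mathcal D_Q|\le3|\mathcal C_Q|+C$, and so

$$
r^2|\mathcal D_Q|\le C(I_Q+1). \tag{12}
$$

An observation outside $Q$ is at distance at least $(h/4)^\alpha\ge h^\alpha/2$ from any observation in the support of $\phi_Q$. Its distance from a good cluster $U$ is therefore at least $2\ell_U-\delta_U\ge\ell_U$. Consequently, for good $U$ and over the whole data set,

$$
\omega(i,i^*)>\ell_U/2\quad\text{for all }i\in U,\ i^*\notin U. \tag{13}
$$

*Step 3: concealing the change on good clusters.* Put $\zeta_i=\lambda^2rz_{s_i}\phi_Q(x_i)$. For a good cluster $U=\{i,i'\}$, we have $|\zeta_i-\zeta_{i'}|\le2\lambda^2\ell_U\delta_U$. Since the two signs are opposite, $2\alpha\le1$ and $r\le\ell_U^2\le h^{2\alpha}$, we also have

$$
|\zeta_i+\zeta_{i'}|\le C\lambda^2r\Big(\frac{|x_i-x_{i'}|}{h}\Big)^{2\alpha}\le C\lambda^2\delta_U^2.
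$$

Direct multiplication shows that $\operatorname{diag}(\zeta_i,\zeta_{i'})=M_UH_UM_U^T$, where

$$
M_U=\begin{pmatrix}\ell_U&\delta_U\\ \ell_U&-\delta_U\end{pmatrix},\qquad
H_U=\frac14\begin{pmatrix}\dfrac{\zeta_i+\zeta_{i'}}{\ell_U^2}&\dfrac{\zeta_i-\zeta_{i'}}{\ell_U\delta_U}\\[10pt] \dfrac{\zeta_i-\zeta_{i'}}{\ell_U\delta_U}&\dfrac{\zeta_i+\zeta_{i'}}{\delta_U^2}\end{pmatrix}.
$$

For a good singleton take $M_U=r^{1/2}$ and $H_U=\zeta_i/r$. In both cases $\|H_U\|\le C\lambda^2$. Split $H_U$ into its positive and negative parts, $H_U=H_U^+-H_U^-$. Then

$$
M_UH_U^+M_U^T=\operatorname{diag}(\zeta_i:i\in U)+M_UH_U^-M_U^T. \tag{14}
$$

Carry out this construction in every cube. Choose $J$ with $(J+1)\alpha\ge\beta d/(2\alpha)$, and let the $\xi_U$ be independent vectors with independent coordinates of law $\mathcal L_J$. Define priors as follows.

- Under prior $0$, $\mathbf v=\mathbf v^0$. The mean vector on each good cluster is $M_U(H_U^+)^{1/2}\xi_U$, and every other observation has mean zero.
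- Under prior $Q$, $\mathbf v=\mathbf v^0+\lambda^2r\phi_Q\mathbf z_Q$. The means are as under prior $0$, except that $H_U^-$ replaces $H_U^+$ on the good clusters in $Q$.

For small $\lambda$, the variances satisfy (A2) and lie in $[1/2,3]$. The means on $U$ are bounded by $C\lambda\ell_U$ and differ from each other by at most $C\lambda\delta_U$. By (13), the full vector of means is $C\lambda$-Lipschitz with respect to $\omega$.

A real Lipschitz function extends from a subset of a pseudometric space with the same constant (McShane 1934). Extend the means to $[0,1]^d\times\{1,\dots,k\}$ in this way, and truncate at $\pm L/2$. For small $\lambda$ this gives (A3) with $\mu_s=0$.

*Step 4: comparing the laws.* Let $P_0$ and $P_Q$ be the marginal laws of the data. Let $\tilde P_0$ and $\tilde P_Q$ be the laws obtained when the $\xi_U$ are standard normal instead. By (13), good clusters are at mutual distance greater than $r^{1/2}/2$, so there are at most $Cr^{-d/(2\alpha)}$ of them in all. By Lemma 2 and the choice of $J$, each of $P_0,P_Q$ is within total variation distance

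$$
Cr^{-d/(2\alpha)}(\lambda h^\alpha)^{J+1}\le C\lambda
$$

of its Gaussian counterpart.

By (14), $\tilde P_Q$ and $\tilde P_0$ agree on every good cluster. They differ only in the variances of the independent centered observations in $\mathcal D_Q$. The likelihood ratios $\mathcal R_Q=d\tilde P_Q/d\tilde P_0$ are therefore independent under $\tilde P_0$, with mean one. By (12),

$$
\tilde{\mathbb E}_0\mathcal R_Q^2=\prod_{i\in\mathcal D_Q}\big\{1-(\zeta_i/v^0_{s_i})^2\big\}^{-1/2}\le\exp\{C\lambda^4(I_Q+1)\}.
$$

Since the level is not admissible, $\Omega=\sum_Qe^{-I_Q}>1/2$. Choose $Q$ with probability $e^{-I_Q}/\Omega$. Use $e^{\theta y}-1\le\theta e^y$, valid for $0\le\theta\le1$ and $y\ge0$. The chi-square divergence of the resulting mixture of the $\tilde P_Q$ from $\tilde P_0$ is

$$
\Omega^{-2}\sum_Qe^{-2I_Q}\big(\tilde{\mathbb E}_0\mathcal R_Q^2-1\big)\le C\lambda^4\Omega^{-2}\sum_Qe^{-I_Q}\le C\lambda^4.
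$$

The triangle inequality proves (iii).

Finally, let $d\le2$ and $\alpha=1/2$. In each $Q$ there is an $s$ with $a_s\ne0$ and $\nu_Q(s,s)\le N_Q$, for otherwise the loops in $E_Q^+$ would span $\mathbf a$. Outside the chosen family of type $\{s,s\}$, the points of sample $s$ in $Q$ are more than $r$ apart in the maximum norm. Thus sample $s$ has at most $3N_Q+4r^{-2}$ observations in $Q$. Take $\mathbf z_Q=\mathbf e_s$, let $\mathcal D_Q$ consist of these observations, and set all means to zero. Then (12) holds, and the likelihood ratio calculation applies directly. ∎

**Proof of Theorem 1** Proposition 1 gives $W(\mathbf a^T\mathbf v)\le C\rho(\mathbf a)$; when no level is admissible, this bound is trivial. Applying it to $\mathbf e_1$ and $\mathbf e_2$ gives (5), because the logarithm is Lipschitz on $[1/L,L]$.

For the lower bound, take a level $j$ that is not admissible. Choose the constant $\lambda$ in Proposition 2 so that the total variation distance is at most $(1-2\gamma)/2$, and consider any band with coverage $1-\gamma$. Under the second prior, it covers at least one of the alternative targets with probability at least $1-\gamma$. Under the first prior, it therefore covers both $\mathbf a^T\mathbf v^0$ and some alternative target with probability at least $(1-2\gamma)/2$. Its width is then at least $cr_j$ at some $x_Q$. Hence

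$$
\text{level }j\text{ not admissible}\ \Longrightarrow\ cr_j\le W(\mathbf a^T\mathbf v)\le C\rho(\mathbf a). \tag{15}
$$

There is always such a level with $r_j\ge2^{-\beta}\rho(\mathbf a)$, which proves the first assertion.

For (a), let $\mathbf a\in\{\mathbf e_1,\mathbf e_2\}$ attain $\rho_{12}$, and take $v_1^0=1$ and $v_2^0=2$. The first two entries of $\mathbf z_Q$ are not both zero, so $|z_1-z_2/2|\ge1/2$. For small $\lambda$, the alternative $\tau$ thus differs from $-\ln2$ by at least $\lambda^2r_j/4$ at $x_Q$, and equals $-\ln2$ off the support of $\phi_Q$. The same argument gives $W(\tau)\ge c\rho_{12}$.

The first prior satisfies the null hypothesis in (b). Choosing $C\lambda\le\eta$ proves the lower bound there. For the upper bound, a band of half-width $C\rho_{12}$ can contain both $\tau$ and a constant only if $\sup\tau-\inf\tau\le4C\rho_{12}$. Part (c) follows in the same way, with $\mathbf a=\mathbf e_1-\mathbf e_2$ and $v_1^0=v_2^0$. ∎

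The remaining proofs use (15) and two observations. First, $\nu_Q(s,t)$ is at least one third of the size of any disjoint family of that type, because every link of that family meets the chosen one. Second, suppose that $d=1$ and $n^{c}\le h^{-1}\le n$ with $n\ge2$. Then the level is admissible if every $I_Q\ge2\ln n$, and is not admissible if every $I_Q\le c\ln n$. Dyadic intervals are taken closed on the right.

**Proof of Theorem 2** At a given level put

$$
\eta=r^{1/\alpha},\qquad u=\min(1/2,n_2^2\eta/2),\qquad u'=\min(1/2,2n_2^2\eta)\le4u.
$$

Let $M_Q(y)$ count the points $x$ of sample 1 in $Q$ with $\|n_2x\|\le y$. We first show that

$$
N_Q(\mathbf e_s)\ge\{M_Q(u)-4\}/12\quad(s=1,2),\qquad N_Q(\mathbf e_1)\le M_Q(u'). \tag{16}
$$

Let $x$ be counted by $M_Q(u)$. Let $y$ be its nearest point in sample 2, and let $z$ be a neighbor of $y$ in that sample. Then $|x-y|\le u/n_2$, while $|x-z|$ and $|y-z|$ are at most $3/(2n_2)$. So $(x,y,z)$ and $(y,x,z)$ are hinges in $Q$, except for at most four $x$ near its ends. Taking every fourth $x$ makes the triples disjoint, and the first inequality follows.

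If $u'=1/2$, the second inequality holds because the span in (3) must use a type involving sample 1. If $u'<1/2$, then $\eta<1/(4n_2^2)$, so there are no pairs within a sample. The span must use a loop, hence hinges. Two of the three observations of a hinge come from the same sample, so its longer leg has length at least $1/(2n_2)$. Its shorter leg has length at most $2n_2\eta<1/(2n_2)$. That leg joins the two samples and contains a point counted by $M_Q(u')$. This proves (16).

Put $B_0=\max(8^\alpha,2^\beta)$. If $u<1/2$ and (9) holds for $(n,n')=(n_1,n_2)$, then $D\ge r/B_0$. Hence, when $r>B_0D$ and $h\ge2/n_1$, Lemma 3 applies to both $u$ and $u'$, and

$$
r^2M_Q(u)\asymp r^2M_Q(u')\asymp F(r):=r^{2+1/\beta}\max\{g,\min(n_1,n_1n_2^2r^{1/\alpha})\}. \tag{17}
$$

Let $\rho_0=\min[\psi(g),\max\{\psi(n_1),S\}]$. Then $F(\rho_0)=\ln n_1$, and $F(r)/r^2$ is increasing. Also $\psi(n_1)\le\rho_0$ and $D+\rho_0\le n_1^{-c}$ for large $n_1$.

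For the upper bound, take a level with $r$ between $A(D+\rho_0)$ and $2^\beta A(D+\rho_0)$, where $A>B_0$ is a large constant. By (16) and (17), $I_Q\ge cA^2\ln n_1-1$ for both $\mathbf e_1$ and $\mathbf e_2$. The level is admissible, so $\rho_{12}\le C(D+\rho_0)$.

Next let $(p,q)$ attain $D$, and put $\ell=|qn_2-pn_1|$. Take a level at which $r$ is of the order of a sufficiently small constant times $D$, so that $qu'<1/4$ and $h\le1/(4\ell)$. The interval $[1/(4\ell),3/(4\ell)]$ contains a dyadic interval $Q$ of that level. Every point $x$ of sample 1 in $Q$ satisfies

$$
1/4\le\|\ell x\|=\|qn_2x\|\le q\|n_2x\|.
$$

Thus $M_Q(u')=0$, the level is not admissible for $\mathbf e_1$, and $\rho_{12}\ge cD$.

Finally, take a level with $r$ between $2^{-\beta}\rho_0/A$ and $\rho_0/A$, for a large constant $A$. If $r\le B_0D$, then $\rho_0\le CD\le C\rho_{12}$. Otherwise (16) and (17) give $I_Q\le CA^{-2}\ln n_1$ for $\mathbf e_1$ and every $Q$. The level is not admissible, and again $\rho_{12}\ge c\rho_0$. ∎

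**Proof of Theorem 3** In (a), distinct observations have $\omega\ge(2n)^{-\alpha}$, so there are no links if $r<(2n)^{-2\alpha}$. At a level with $n^{-2\alpha}\le r\le2^\beta n^{-2\alpha}$, adjacent points of a sample form pairs. Then $I_Q\ge cnr^{2+1/\beta}$, which grows as a power of $n$, so the level is admissible.

For (b), let $\bar r$ be the asserted rate and put $\bar h=\bar r^{1/\beta}$. Put $\bar u=n^2\bar r^{1/\alpha}$ if $k=2$, and $\bar u=n\bar r^{1/(2\alpha)}$ if $k\ge3$. In both cases $n\bar h\bar u\bar r^2=\ln n$, and the condition on $\alpha$ gives $\bar u\to0$. Discard a tuple if, for some $s\ne t$, either $\gcd(n_s,n_t)>n\bar u$ or there are integers $p,q$ with

$$
1\le q\le\bar u^{-1}\ln n,\qquad 0<|qn_t-pn_s|\le\bar h^{-1}\ln n. \tag{18}
$$

The first condition removes a fraction at most $C\sum_{g>n\bar u}g^{-2}\le C\bar r^2$.

For the second, fix $n_s$ and $q$, and put $g'=\gcd(q,n_s)$. The congruence $qn_t\equiv\ell\pmod{n_s}$ has $g'$ solutions modulo $n_s$ if $g'$ divides $\ell$, and none otherwise. Hence at most $2\bar h^{-1}\ln n$ values of $n_t\in(n,2n]$ satisfy (18) for this $q$. The fraction removed is at most $C\ln^2n/(n\bar h\bar u)=C\bar r^2\ln n$. Both fractions are $O(n^{-c})$.

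If $k=2$, the remaining tuples have $D\le\bar r$, $\psi(g)\ge c\bar r$ and $S\asymp\bar r\ge\psi(n_1)$, after ordering the sample sizes. Theorem 2 gives the result.

If $k\ge3$, consider a level with $r$ within a constant factor of $\bar r$. For large $n$, Lemma 3 applies to each $(n_s,n_t)$, $s\ne t$, with $u=n_tr^{1/(2\alpha)}\to0$. Apart from at most two points at the ends of $Q$, the points that it counts give disjoint pairs of type $\{s,t\}$.

When $r\ge A\bar r$, the triangle on samples 1, 2 and 3 therefore gives $I_Q\ge cA^2\ln n-1$ for $\mathbf e_1$ and $\mathbf e_2$. In the other direction, every link has a leg of length at most $r^{1/(2\alpha)}$, and that leg must join two different samples. When $r\le\bar r/A$, Lemma 3 thus bounds every $\nu_Q$ by $Cn\bar h\bar u$, so $I_Q\le CA^{-2}\ln n$. Taking $A$ large proves both bounds. ∎

**Proof of Corollary 1** Write $\psi_n=(n^{-1}\ln n)^{\beta/(2\beta+1)}$. Every $\nu_Q$ is at most $C(nh+1)$, so all the widths are at least $c\psi_n$. If $r<\delta^{2\alpha}$, there are no links.

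Suppose that $r<\{\delta/(2n)\}^\alpha$. Any two distinct legs from an observation have lengths at least $\delta$ and $1/(2n)$, so there are no hinges. The only possible pairs are those at lag $\delta$, of types $\{s,s+1\}$. For even $k$ these form a bipartite graph, and $N_Q(\mathbf e_s)=0$. This proves the lower bounds.

Now let $r\ge A\psi_n$ with $A$ large. If $r\ge\delta^{2\alpha}$, each type $\{s,s+1\}$ has at least $cnh$ disjoint pairs in every $Q$. Their span contains all $\mathbf e_s$ when $k$ is odd, and contains $\mathbf e_1-\mathbf e_3$ whenever $k\ge3$. If $r\ge(\delta/n)^\alpha$, each loop has at least $cnh$ disjoint hinges. In each case $I_Q\ge cA^2\ln n$, and the upper bounds follow. ∎
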